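# State space models recognize $n$-gram languages only through checksums

Claude

*Autonomous unpublished manuscript*

## Abstract

One-layer state space models (SSMs) can predict the next word in any $n$-gram language, with a nilpotent state transition matrix and a width independent of the input length. This guarantee concerns inputs that obey the rules. We ask whether the same architecture can tell that an input has broken a rule. For every $n$-gram language with a strongly connected, aperiodic context graph, we prove a dichotomy: the width needed for inputs of length at most $T$ is either bounded, or lies between $\Omega(T/\log^3T)$ and $O(T)$, even with arbitrary real weights. It is bounded exactly when no invalid sequence is an affine combination of valid texts. We also characterize the languages that a single model can recognize at all lengths, together with the spectra it can use. Such a model must contain a linear checksum, and must have an eigenvalue outside the closed unit disc. For bigram languages our bounds are tight up to constants. Finally, we give a trigram language on five words for which every recognizer has the eigenvalue $2$, and whose mirror image has no recognizer at all.

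## 1 Introduction

State space models update their hidden state linearly and apply a non-linearity only when producing an output. Nandakumar, Qu, Mi and Liu [1] showed that one such layer can express any $n$-gram model. Their transition matrix is nilpotent, so the hidden state depends only on the last $n-1$ words, and a ReLU readout memorizes the rule for each context.

Their equivalence is restricted to valid inputs. An $n$-gram model also determines which inputs are valid: a sequence has probability zero as soon as it contains one forbidden $n$-gram. A nilpotent model soon forgets such an error. It is natural to ask whether some other spectrum lets the model remember it. *Which $n$-gram languages can a one-layer state space model recognize, and what must its transition matrix look like?*

The task needs only one extra bit of memory. The difficulty is that detecting an error is generally a non-linear operation, and the result of that operation never returns to the state. We show that the model succeeds only when errors can be detected linearly. Table 1 gives the answer for bigram languages.

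| Transition matrix | Successor sets pairwise equal or disjoint | All other bigram languages |
|---|---|---|
| Nilpotent | $\Theta(T)$ | $\Theta(T)$ |
| Spectral radius at most $1$, weights at most $T$ | $\Theta(\sqrt{T/\log T})$ | $\Theta(T)$ |
| Unrestricted | at most $3$ | $\Theta(T)$ |

*Table 1: Width needed to recognize a bigram language up to length $T$, under the assumptions of Section 3.1.*

Our contributions are the following.

- We prove that the width needed to recognize an $n$-gram language is either bounded or nearly linear in the input length, and we identify the languages on each side. The lower bound places no restriction on weights, precision or spectrum.
- We characterize recognition at all lengths, for every prescribed set of eigenvalues. A deeper ReLU readout adds no new languages.
- We show that an eigenvalue outside the closed unit disc is always necessary at unbounded lengths, and we quantify the cost of doing without one.
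- We give a 24-neuron recognizer for the running example of [1], a language that forces one particular eigenvalue, and a language that can be recognized forwards but not backwards.

Section 2 reviews related work and Section 3 gives definitions. Section 4 states the results and outlines the proofs. Section 5 contains examples, and Section 6 discusses limitations. Complete proofs are in the appendices.

## 2 Related work

**Prediction and recognition.** The closest work is [1], whose architecture we use. Sarrof, Veitsman and Hahn [2] observe that a predictor can be turned into a recognizer by adding a layer. Alsmann, Noori and Lange [3] show that stacks of time-invariant layers recognize a fragment of temporal logic that includes the $n$-gram languages. We determine exactly when the additional layer can be omitted, and what its omission costs otherwise.

**On the limitations of SSMs.** Well-known impossibility results concern parity and other state-tracking problems, and use limited precision or complexity assumptions [2, 4, 5]. In particular, Grazzi et al. [5] relate parity to negative eigenvalues. In the other direction, one linear recurrence followed by a large enough network is universal at each fixed length [6]. Our bounds are unconditional, hold in exact arithmetic, and concern languages defined by purely local rules.

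**Lower bounds for threshold and ReLU networks.** Reductions from set disjointness give lower bounds for string matching [7]. Our bigram lower bound is of this kind, and uses the rectangle-counting method of Chattopadhyay, Lovett and Vinyals [8]. The general dichotomy needs a different argument. It uses the improved sunflower lemma [9, 10], the idea of extracting equal sums from sunflowers [11], and the idea of freezing gates by anti-concentration [12, 13].

**Linear descriptions of languages.** Merging several linear equations into one with large weights is a standard device [14]. Our checksums are related to coboundaries in dynamics [15] and to Willems' description of linear systems by their trajectories [16]. The counting behind our $\sqrt{T/\log T}$ bound follows the pigeonhole argument for polynomials with small coefficients and a zero of high order (see [17]).

## 3 Preliminaries on language recognition

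### 3.1 $n$-gram languages

Fix a vocabulary $\mathcal W$ with $d\ge2$ words, and an integer $n\ge2$.

**Definition 3.1.** Let $\mathcal G\subset\mathcal W^n$ be a set of *rules*. The *context graph* has, for each rule $w_1\cdots w_n$, an edge from $w_1\cdots w_{n-1}$ to $w_2\cdots w_n$ labelled $w_n$. Let $\mathcal P$ be its vertex set, and fix a *start context* $p_0\in\mathcal P$.

A sequence $w$ is *valid* if every $n$-gram of $p_0w$ is a rule. The *$n$-gram language* $\mathcal L$ is the set of valid sequences. The *context* of any sequence $w$ consists of the last $n-1$ words of $p_0w$. A *text* is a valid sequence with context $p_0$. ∎

**Standing assumptions.** The context graph is strongly connected and aperiodic, every word occurs in a rule, and some sequence is invalid.

These assumptions describe running text in which $p_0$ is the padding between sentences, and the padded sentence lengths have no common divisor. We use two consequences throughout:

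- For all large $k$, any two contexts in $\mathcal P$ are joined by a walk of length exactly $k$. In particular, there are texts of every large length.
- If $s$ is a text, then $sw$ is valid if and only if $w$ is valid.

Constants in asymptotic notation may depend on $\mathcal L$. Let $\theta(w)$ denote the concatenation of the one-hot vectors of the words of $w$.

**Definition 3.2.** The language $\mathcal L$ is *affine* if there is no invalid sequence $z$ such that $\theta(z)$ lies in the affine hull of $\{\theta(s): s\text{ is a text},\ |s|=|z|\}$. ∎

**Example.** Let $\mathcal W=\{a,b\}$ and $p_0=b$, and forbid only the bigram $aa$. This language is not affine, since $\theta(aab)=\theta(abb)+\theta(bab)-\theta(bbb)$.

### 3.2 State space models

**Definition 3.3.** A *state space model* of width $H$ computes

$$h_0=0,\qquad h_t=Ah_{t-1}+b_{w_t},\qquad y_t=c^\top\sigma(h_t+\beta).$$

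Here $\sigma$ is the ReLU function, $A\in\mathbb R^{H\times H}$, and $b_w,c,\beta\in\mathbb R^H$. We write $h(w)$ and $y(w)$ for the final state and output on a sequence $w$.

The model *recognizes $\mathcal L$ up to length $T$* if, whenever $1\le|w|\le T$, we have $y(w)\le0$ for valid $w$ and $y(w)\ge1$ for invalid $w$. Let $H_{\mathcal L}(T)$ be the least width of such a model. ∎

This is the model of [1] with one output. The vector $b_w$ combines the embedding and the input matrix. Section 4.5 treats softmax outputs.

Two conventions simplify our constructions. First, we may use any initial state: subtract $h_0$ from every state, add $(A-I)h_0$ to every $b_w$, and adjust the bias. Second, we may apply $\sigma$ to any affine function of the state. Its linear part can be appended as a new coordinate, at the cost of one neuron and one zero eigenvalue.

### 3.3 Checksums

**Definition 3.4.** A *checksum* for $\mathcal L$ is a finite-dimensional real recurrence

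$$g_0=0,\qquad g_t=Dg_{t-1}+\gamma_{w_t},$$

with $D$ invertible, such that $g(s)=0$ for every text $s$. Its *eigenvalues* are those of $D$.

- It is *faithful* if $g(z)\ne0$ for every invalid $z$ with context $p_0$.
- It is *robust* if there are $K\ge n-1$ and $\delta>0$ such that $\|g(z)\|\ge\delta$ for every invalid $z$ that ends with the same $K$ words as some text. ∎

For each $p\in\mathcal P$, let $r_p$ label a walk from $p$ to $p_0$, and put $g_p=-D^{-|r_p|}g(r_p)$. Every sequence $w$ with context $p$ satisfies

$$g(wr_p)=D^{|r_p|}\big(g(w)-g_p\big).\tag{1}$$

Hence $g(w)=g_p$ whenever $w$ is valid. On valid inputs a checksum depends only on the last $n-1$ words, like the nilpotent state in [1], although none of its eigenvalues is zero.

## 4 Main results

### 4.1 Statement: overview

Our first theorem allows the model to depend on the maximum length.

**Theorem 4.1.** *The following are equivalent:*

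1. *$H_{\mathcal L}(T)$ is bounded.*
2. *$\mathcal L$ is affine.*
3. *$\mathcal L$ has a faithful checksum.*

*If these conditions fail, then $H_{\mathcal L}(T)=\Omega(T/\log^3T)$. Every $\mathcal L$ is recognized up to length $T$ by a nilpotent model of width $O(T)$.*

The next theorem concerns one model that works at all lengths. A *piecewise affine readout* is a continuous function of $h_t$ that is affine on each of finitely many polyhedra covering $\mathbb R^H$. This includes ReLU networks of any depth.

**Theorem 4.2.** *Let $\Sigma\subset\mathbb C$ contain $0$. The following are equivalent:*

1. *A state space model with eigenvalues in $\Sigma$ recognizes $\mathcal L$ at all lengths.*
2. *The same holds with an arbitrary piecewise affine readout.*
3. *$\mathcal L$ has a robust checksum with eigenvalues in $\{\lambda\in\Sigma:|\lambda|\ge1\}$.*

Eigenvalues in the closed unit disc are never enough on their own.

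**Theorem 4.3.** *Suppose that a model of width $H$ recognizes $\mathcal L$ up to length $T$.*

1. *If $A$ is nilpotent, then $H\ge T-O(1)$.*
2. *If $A$ has spectral radius at most $1$, and all entries of $A$, $b_w$ and $c$ have absolute value at most $Q$, where $Q\ge1$, then $H=\Omega\big(\sqrt{T/\log(2TQ)}\big)$.*

*In particular, a model that recognizes $\mathcal L$ at all lengths has an eigenvalue of modulus greater than $1$.*

For $n=2$, let $N(w)=\{w':ww'\in\mathcal G\}$ be the *successor set* of $w$. The following result completes Table 1.

**Theorem 4.4.** *Let $n=2$.*

1. *If the successor sets are pairwise equal or disjoint, then three neurons recognize $\mathcal L$ at all lengths. For large $T$, it is also recognized up to length $T$ with width $O(\sqrt{T/\log T})$, weights at most $T$ in absolute value, and spectral radius less than $1$.*
2. *Otherwise $H_{\mathcal L}(T)=\Theta(T)$. The lower bound also applies to the total number of neurons in a ReLU readout of any depth.*

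### 4.2 Proof: construction of the state space model

The upper bounds rest on two propositions.

**Proposition 4.5.** *Every affine language has a faithful checksum.*

We encode a sequence as a vector of Laurent polynomials, and take the quotient by the encodings of all texts. An invalid sequence that vanishes in the quotient can be padded to an affine combination of texts. The quotient is a finitely generated module over a principal ideal domain. Its torsion part is already finite-dimensional, and we evaluate its free part at a large integer.

**Proposition 4.6.** *If $\mathcal L$ has a faithful checksum, then $H_{\mathcal L}(T)$ is bounded. If it has a robust checksum, then one model recognizes it at all lengths, using only the eigenvalues of the checksum and $0$.*

The model runs the checksum next to a register holding the most recent words. By (1), valid inputs reach only finitely many states. The readout tests membership in this finite set.

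### 4.3 Proofs: on the width of state space models

**Proposition 4.7.** *If $\mathcal L$ is not affine, then $H_{\mathcal L}(T)=\Omega(T/\log^3T)$.*

For bigrams, non-affineness lets us embed set disjointness. That argument does not cover a rule such as "these three bits have even parity". However the bits are divided between two parties, checking many copies of this rule is an equality test, which two ReLUs can perform.

Instead, we construct $r$ valid and $r$ invalid sequences with the same one-hot sum, on which no neuron changes sign. The two groups then have the same average output. A sunflower supplies $r$ disjoint sets of positions that all neurons weight almost equally. To handle arbitrary real weights, we measure "almost" at a separate scale for each neuron, and reserve a few positions that move the neuron away from its threshold at that scale.

### 4.4 Proofs: on the spectrum of state space models

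**Proposition 4.8.** *Suppose that a model with a piecewise affine readout recognizes $\mathcal L$ at all lengths. Then $\mathcal L$ has a robust checksum whose eigenvalues are eigenvalues of $A$ of modulus at least $1$.*

The contracting part of the state forgets old errors. In the remaining part, let $V$ be the space of directions in which texts of equal length differ. By anti-concentration, valid inputs can move the state far from every breakpoint that the readout has along $V$. An error must therefore be visible modulo $V$, and this quotient gives the checksum.

### 4.5 Extensions to language models and recurrent neural networks

Assign to each context a distribution on its permitted next words. Consider the language model that uses this distribution on valid inputs, and outputs an additional token $\emptyset$ on every invalid input. It differs from the model in [1], which outputs $\emptyset$ only while the current context lies outside $\mathcal P$. Our results apply to approximating it with a softmax output, within any fixed $L_1$ error $\epsilon\le1/d$.

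For the upper bounds, store the context and use one ReLU per element of $\mathcal P$ to produce bounded logits that approximate its distribution. Then add a large multiple of the recognizer's output to the logit of $\emptyset$. This costs $O(1)$ further neurons.

For the lower bounds, let $w^*$ be a most likely word after $p_0$. On inputs with context $p_0$, the logit of $\emptyset$ minus that of $w^*$ is at most $0$ if the input is valid, and at least $\ln3>1$ otherwise. All our lower bounds use only inputs with context $p_0$.

A recurrent network with ReLU inside the recurrence recognizes every $n$-gram language with bounded width. It uses one detector per forbidden $n$-gram and accumulates their outputs. A second state space layer can perform the same accumulation. Theorem 4.1 thus separates both architectures from one-layer SSMs, by $O(1)$ against $T^{1-o(1)}$ neurons, on every non-affine language.

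## 5 Examples: recognizing $n$-gram rules with state space models

### 5.1 Template languages

The running example of [1] is a $4$-gram language generated by two sentence templates with slots. Follow each sentence by three padding symbols. The resulting language is recognized at all lengths by **24 neurons with one non-zero eigenvalue** (Appendix B.1).

A much simpler rule can be far more expensive. If every bigram is allowed except "the the", then two successor sets overlap without being equal. By Theorem 4.4, the required width is $\Theta(T)$.

### 5.2 A language that determines an eigenvalue

Let $\mathcal W=\{-2,-1,0,1,2\}$, and read a sequence as a binary numeral with signed digits:

$$q_0=0,\qquad q_t=2q_{t-1}+w_t.$$

Let $\mathcal L_2$ consist of the sequences for which every $q_t$ lies in $\{-1,0,1\}$. This is a trigram language with start context $00$. Let $\mathcal L_2^{\rm rev}$ be the language obtained by reversing every rule.

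**Proposition 5.1.** *Two neurons recognize $\mathcal L_2$ at all lengths, and every model that does so has $2$ as an eigenvalue. No model recognizes $\mathcal L_2^{\rm rev}$ at all lengths, although $H_{\mathcal L_2^{\rm rev}}(T)$ is bounded. The necessity and impossibility statements hold for every width and every piecewise affine readout.*

Reversal turns the eigenvalue $2$ into $1/2$, so the trace of an error fades. In particular, Theorems 4.1 and 4.2 describe different classes of languages.

## 6 Discussion: limitations and further directions

**Tight bounds for longer contexts.** For $n\ge3$, Theorem 4.1 leaves a factor of $\log^3T$. We do not know whether every non-affine language requires linear width. The nearly linear bound is proved for the readout of [1]. For deeper readouts we prove impossibility at unbounded lengths, and a linear bound for bigrams.

**Deciding the criterion.** For bigrams, affineness can be read off the successor sets. We give no decision procedure for general $n$. Periodic context graphs, and graphs that are not strongly connected, are also outside our results.

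**Other architectures.** Our lower bounds assume an exactly linear, time-invariant recurrence. Input-dependent transitions and rounding both introduce further non-linearity. Some restriction on the readout is also essential, since one real coordinate can encode the entire input.

**Training.** Many parametrizations confine eigenvalues to the unit disc. Theorem 4.3 shows that this has an expressive cost even for local rules. We make no claim about whether gradient descent finds a checksum when one exists.

## 7 Conclusion

A nilpotent recurrence is enough to continue a valid $n$-gram sequence. Checking the sequence with bounded width requires a checksum, and without a faithful one the width grows almost linearly with the input. For recognition at all lengths, the robust checksums of the language determine which spectra the model can use.

## Appendix A

We use three published results.

- **Sunflowers [10, Theorem 1].** There is a constant $C_0$ such that, for $r,N\ge2$, any family of at least $(C_0r\log N)^N$ distinct $N$-element sets contains $r$ sets whose pairwise intersections are all equal.
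- **Anti-concentration [18].** If $|a_1|,\dots,|a_N|\ge a>0$, then the sum of a uniformly random subset lies in a given interval of length $R$ with probability $O((1+R/a)/\sqrt N)$.
- **Approximation [19].** ReLU networks with one hidden layer approximate every continuous function uniformly on a compact subset of Euclidean space.

### A.1 On the existence of checksums

*Proof of Proposition 4.5.* Let $R=\mathbb Q[\tau,\tau^{-1}]$, and let $R^{\mathcal W}$ be the free module with basis $(e_w)$. Encode a sequence by

$$[w_1\cdots w_T]=\sum_t\tau^{T-t}e_{w_t}.$$

Appending a word $a$ gives $[wa]=\tau[w]+e_a$. Let $M$ be the submodule generated by the encodings of texts.

**Step 1: $[z]\notin M$ for every invalid $z$.** Interpret $\tau^{-i}e_w$ as the word $w$ at position $i\in\mathbb Z$. Suppose that $[z]\in M$. Then $z$, placed on the integer interval $(0,T]$, equals a finite rational combination $\sum_j\alpha_js_j$, where $s_j$ is a text placed on $(a_j,b_j]$. Summing the coordinates at each position gives

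$$\mathbf 1_{(0,T]}=\sum_j\alpha_j\mathbf 1_{(a_j,b_j]}.$$

By telescoping, every vector-valued function $\omega$ on $\mathbb Z$ satisfies

$$\sum_j\alpha_j\big(\omega(b_j)-\omega(a_j)\big)=\omega(T)-\omega(0).$$

Choose $N$ so large that, for every endpoint $i\in\{0,T,a_j,b_j\}$, there are texts $u_i$ on $(-N,i]$ and $v_i$ on $(i,N]$. Taking $\omega(i)=u_i$ at these endpoints gives

$$u_0+z+v_T=(u_T+v_T)+\sum_j\alpha_j\Big((u_{a_j}+s_j+v_{b_j})-(u_{b_j}+v_{b_j})\Big).$$

The left side is an invalid sequence of length $2N$. The right side is an affine combination of texts of that length. This contradicts affineness.

**Step 2: reduction to finite dimension.** Since $R$ is a principal ideal domain,

$$R^{\mathcal W}/M\cong R^f\oplus U,$$

where $U$ is a torsion module of finite dimension over $\mathbb Q$. Let $\pi_1,\dots,\pi_f$ be the free coordinates. Each coefficient of

$$\pi_i([w])=\sum_t\tau^{T-t}\pi_i(e_{w_t})$$

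is a sum of boundedly many coefficients of the fixed Laurent polynomials $\pi_i(e_a)$. After clearing denominators, these coefficients are integers of absolute value less than some integer $\lambda\ge2$, independent of $w$. A non-zero Laurent polynomial with such coefficients cannot vanish at $\lambda$, because its lowest non-zero coefficient is not divisible by $\lambda$.

Let $g(w)$ consist of the values $\pi_i([w])(\lambda)$ and the component of $[w]$ in $U$. This is a recurrence with invertible matrix $\lambda I\oplus\tau|_U$. It vanishes on texts, and by Step 1 it is non-zero on every invalid sequence. ∎

### A.2 From checksums to state space models

*Proof of Proposition 4.6.* **Faithful checksums.** Run $g$ together with a nilpotent shift register holding the one-hot encoding of the context. Write $x(w)$ for the joint state. Valid sequences have states in

$$X=\{(g_p,\theta(p)):p\in\mathcal P\}.$$

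No invalid $w$ has its state in $X$. This is clear if its context is outside $\mathcal P$. If its context is $p\in\mathcal P$, then $wr_p$ is invalid, so faithfulness and (1) give $g(w)\ne g_p$.

Choose a linear form $\phi$ whose values are at least $1$ apart on the finite set $X\cup\{x(w):|w|\le T\}$. With $\Delta(t)=\sigma(t+1)-2\sigma(t)+\sigma(t-1)$, the output

$$1-\sum_{x\in X}\Delta\big(\phi(x(w))-\phi(x)\big)$$

recognizes $\mathcal L$ up to length $T$. It uses $3|\mathcal P|+1$ readout neurons, independently of $T$.

**Robust checksums.** Fix a text $s_0$ of length at least $K$, and let the register hold the last $K$ words of $s_0w$. The joint states of valid sequences again form a finite set $X$.

Let $w$ be invalid. Its state is at distance at least $1$ from any point of $X$ with a different register. Suppose its register agrees with that of a valid $w'$ with context $p$. Then $s_0wr_p$ is invalid and ends with the same $K$ words as the text $s_0w'r_p$. Since $g(s_0)=0$, equation (1) gives

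$$\|D^{|r_p|}(g(w)-g_p)\|\ge\delta.$$

Thus all invalid states are at distance at least some $\delta'>0$ from $X$.

Take a box $B$ containing the $\delta'$-neighbourhood of $X$. Let $F_0$ be a network with one hidden layer that is within $1/2$ of $2\operatorname{dist}(x,X)/\delta'-1/2$ on $B$. Then $F_0\le0$ on $X$. Also $F_0\ge1$ at points of $B$ at distance at least $\delta'$ from $X$, including its boundary.

Let $C$ be a global Lipschitz constant of $F_0$ for the $L_1$ norm, and put

$$F(x)=F_0(x)+C\operatorname{dist}_1(x,B).$$

The added term is a sum of ReLUs that vanishes on $B$. Comparing with the nearest point of $B$ shows that $F\ge1$ outside $B$. Hence $F$ recognizes $\mathcal L$ at all lengths. ∎

### A.3 On the width of state space models

*Proof of Proposition 4.7.* There are a length $\ell$ and an invalid $z\in\mathcal W^\ell$ such that

$$\theta(z)=\sum_{s\in S}\alpha_s\theta(s),\qquad\sum_s\alpha_s=1,$$

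where $S$ is the set of texts of length $\ell$. We may take the $\alpha_s$ rational. Put $\alpha=\sum_s|\alpha_s|\ge1$. Clearing denominators and moving negative terms gives

$$\sum_{u=1}^r\theta(s_u)=\sum_{u=1}^r\theta(z_u),\qquad s_u\in S,\quad z_u\in S\cup\{z\},\quad z_1=z,\tag{2}$$

for some $r\ge2$.

Consider inputs made of $k=\lfloor T/\ell\rfloor$ blocks $x_i\in S\cup\{z\}$. Such an input is valid exactly when no block equals $z$. Fix $s_0\in S$. The preactivation of neuron $j$ has the form

$$\beta_j'+\sum_{i=1}^ka_{ji}(x_i),$$

where $a_{ji}$ is an affine function of $\theta(x_i)$, normalized by $a_{ji}(s_0)=0$. Write $a_{jI}=\sum_{i\in I}a_{ji}$.

We show that $k=O(H\log^3(2H))$. Put

$$\kappa=\lceil|S|\ln(2H)\rceil,\qquad R=\lceil4r\alpha\rceil.$$

We may assume that $k\ge\kappa$.

**Step 1: a scale for each neuron.** A *probe* is a set of pairs $(i,s)$, with $s\in S$ and with distinct block indices $i$. Its *gap* for neuron $j$ is the least distance between the sums of $a_{ji}(s)$ over two different subsets of the probe. The empty probe has infinite gap.

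Let $\rho_j\ge0$ be the largest gap of a probe with $\kappa$ pairs, attained by $\Pi_j$. Let $\Pi'_j$ be an inclusion-maximal probe with gap greater than $\rho_j$. Passing to a subset cannot decrease the gap, so $|\Pi'_j|<\kappa$.

Call a block *reserved* if it occurs in some $\Pi_j$ or $\Pi'_j$, and *free* otherwise. At most $2\kappa H$ blocks are reserved.

Let $i$ be free and $s\in S$. By maximality, two different subsets of $\Pi'_j\cup\{(i,s)\}$ have sums within $\rho_j$. Exactly one of them contains $(i,s)$. We can therefore fix a representation

$$a_{ji}(s)=\sum_{(i',s')\in\Pi'_j}\varepsilon_{i's'}\,a_{ji'}(s')+\eta,\qquad\varepsilon_{i's'}\in\{-1,0,1\},\quad|\eta|\le\rho_j.\tag{3}$$

Both $\varepsilon$ and $\eta$ depend on $(j,i,s)$.

**Step 2: a sunflower.** Colour each $N$-element set $I$ of free blocks as follows. For every $j$ and $s$, record the vector $\sum_{i\in I}\varepsilon$ from (3). If $\rho_j>0$, also record the integer $\lfloor R\sum_{i\in I}\eta/\rho_j\rfloor$.

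There are at most $(2RN+1)^{\kappa H|S|}$ colours. For $N=\lceil C_1H\log^2(2H)\rceil$, with $C_1$ a large enough constant, this is at most $2^N$.

If $I$ and $I'$ have the same colour, then $|a_{jI}(s)-a_{jI'}(s)|\le\rho_j/R$ for all $s\in S$. Since the functions are affine,

$$|a_{jI}(x)-a_{jI'}(x)|\le\alpha\rho_j/R\le\frac{\rho_j}{4r}\qquad\text{for all }x\in S\cup\{z\}.\tag{4}$$

Suppose, for a contradiction, that the number $k'$ of free blocks is at least $2C_0rN\log N$. Then

$$\binom{k'}N\ge(k'/N)^N\ge2^N(C_0r\log N)^N.$$

Some colour class therefore contains a sunflower with $r$ sets. Removing their common intersection leaves disjoint sets $J_1,\dots,J_r$. These are non-empty, since the original sets are distinct and have equal size. Inequality (4) holds for each pair of them.

**Step 3: the test sequences.** For $t\in\mathbb Z/r$, define $X^t$ by putting $s_{u+t}$ in every block of $J_u$. Define $Z^t$ in the same way with $z_{u+t}$. Put $s_0$ in the remaining free blocks. The reserved blocks will receive elements of $S$, the same in all $2r$ sequences. Every $X^t$ is valid and every $Z^t$ is invalid.

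By (2) and (4), in each of these sequences the free blocks contribute to neuron $j$ an amount within $\rho_j/4$ of

$$\sum_ua_{jJ_1}(s_u)=\sum_ua_{jJ_1}(z_u).$$

**Step 4: the reserved blocks.** Fill the reserved blocks independently and uniformly from $S$. Say that neuron $j$ is *split* if its preactivation takes both a positive and a negative value on the $2r$ sequences. This cannot happen if $\rho_j=0$. If $\rho_j>0$, it requires the contribution of the reserved blocks to lie in a fixed interval of length $\rho_j/2$.

In the latter case, every $(i,s)\in\Pi_j$ has $s\ne s_0$. Condition on which of these pairs have $x_i\in\{s_0,s\}$, and on the values of all other reserved blocks. If there are $e$ such pairs, the contribution takes $2^e$ equally likely values, at least $\rho_j$ apart. Hence

$$\Pr[\text{neuron }j\text{ is split}]\le\mathbb E\,2^{-e}=(1-1/|S|)^\kappa\le\frac1{2H}.$$

Fix a choice for which no neuron is split.

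By (2), $\sum_t\theta(X^t)=\sum_t\theta(Z^t)$. Each preactivation therefore has the same sum over the two groups. As no neuron is split, the same holds after applying $\sigma$. Thus

$$0\ge\sum_ty(X^t)=\sum_ty(Z^t)\ge r,$$

a contradiction. It follows that $k\le2\kappa H+2C_0rN\log N=O(H\log^3(2H))$, which gives $H=\Omega(T/\log^3T)$. ∎

### A.4 Extracting a checksum from a recognizer

*Proof of Proposition 4.8.* Let $F$ be the readout, which is Lipschitz. Decompose $\mathbb R^H=E^-\oplus E^+$ into invariant subspaces, for eigenvalues of modulus less than $1$ and at least $1$ respectively. Write $h=h^-+h^+$, and put

$$V=\operatorname{span}\{h^+(s)-h^+(s'):s,s'\text{ are texts of equal length}\}.$$

Appending a text of length $k$ shows that $A^kV\subset V$ for all large $k$. Since $A$ is invertible on $E^+$, we have $A^kV=V=A^{k+1}V$, and hence $AV=V$.

**Step 1: the checksum.** The recurrence descends to $E^+/V$, with an invertible matrix $D$. Its value on a text depends only on the length; call it $a(k)$. Concatenation gives

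$$a(k+l)=D^ka(l)+a(k)$$

for any two text lengths. Consequently, for large $k$ and $l$, the vector $a(k+1)-Da(k)$ is unchanged when $k$ is replaced by $k+l$. By symmetry in $k$ and $l$, it equals a constant $b$ for all large $k$.

Subtract $b$ from every input vector, and call the resulting recurrence $g$. Its values $\tilde a$ on texts satisfy $\tilde a(k+1)=D\tilde a(k)$ for large $k$. They also satisfy $\tilde a(k+l)=D^l\tilde a(k)+\tilde a(l)$ for every text length $l$. Hence $\tilde a(l)=0$, and $g$ is a checksum with the required eigenvalues.

**Step 2: a consequence of non-robustness.** The vectors $h^-(w)$ are uniformly bounded. For any sequence of length at least $K$, the vector $h^-$ is therefore within $\eta_K$ of its value on the last $K$ words alone, where $\eta_K\to0$. Choose $K\ge n-1$ and $\delta>0$ with $\operatorname{Lip}(F)(\eta_K+\delta)\le1/3$.

Suppose that an invalid $z$ ends with the same $K$ words as a text $s$, and that $\|g(z)\|<\delta$ in the quotient norm. Prepending texts does not change $g$, so we may assume that $|z|=|s|=\ell$. Then $g(z)=g(z)-g(s)$ is the class of $h^+(z)-h^+(s)$. Hence some $v\in V$ satisfies

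$$\|h^+(z)-h^+(s)-v\|<\delta.$$

Let $u$ be the value of $h^-$ on the common last $K$ words. For a text $x$, put

$$\xi(x)=u+A^\ell h^+(x)+h^+(s).$$

Comparison with the valid input $xs$ and the invalid input $xz$ gives

$$F(\xi(x))\le\tfrac13,\qquad F(\xi(x)+v)\ge\tfrac23.$$

Somewhere on the segment between these points, $F$ has a value in $[1/3,2/3]$ and agrees with an affine piece $\psi+\mu$ whose linear part satisfies $\psi(v)>0$. For this piece,

$$|\psi(\xi(x))+\mu|\le1+\psi(v).$$

Since $A^\ell V=V$, the form $\psi\circ A^\ell$ is non-zero on $V$. As $F$ has finitely many pieces, we obtain a number $R$ and finitely many linear forms $\psi_j$, each non-zero on $V$, such that

$$\text{every text }x\text{ satisfies }|\psi_j(h^+(x))|\le R\text{ for some }j.\tag{5}$$

**Step 3: statement (5) is false.** For each $j$, choose texts $x_j,x'_j$ of equal length such that $\Delta_j=h^+(x_j)-h^+(x'_j)$ satisfies $\psi_j(\Delta_j)\ne0$.

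We claim that $\psi_j(A^k\Delta_j)$ does not tend to zero. Let $Y$ be the invariant subspace of all $\xi\in E^+$ with $\psi_j(A^k\xi)\to0$. Let $Y_0\subset Y$ consist of those for which the sequence vanishes identically. By Cayley–Hamilton, $\max_{0\le k<H}|\psi_j(A^k\xi)|$ is a norm on $Y/Y_0$, and $A^k\to0$ in this norm. All eigenvalues on this quotient have modulus at least $1$, so $Y=Y_0$. Since $\Delta_j\notin Y_0$, the claim follows.

There is therefore an $a>0$ such that, for every $j$, we have $|\psi_j(A^k\Delta_j)|\ge a$ for infinitely many $k$. Build a sequence from right to left that has, for each $j$, $N$ slots of length $|x_j|$, each followed by such a number $k$ of words. Space the slots widely enough that the gaps can be filled with fixed texts.

Fill each slot independently and uniformly with $x_j$ or $x'_j$, as appropriate. The result is a random text $x$. Conditioning on the slots that belong to other indices and applying anti-concentration gives

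$$\Pr\big[|\psi_j(h^+(x))|\le R\big]=O\big((1+R/a)/\sqrt N\big).$$

For large $N$, these probabilities sum to less than $1$. This contradicts (5), so $g$ is robust. ∎

### A.5 Proof of the main characterizations

*Proof of Theorem 4.1.* Propositions 4.5 and 4.6 give (2) ⇒ (3) ⇒ (1). Proposition 4.7 gives (1) ⇒ (2) and the lower bound.

For the general upper bound, keep the last $T+n-1$ one-hot vectors in a shift register, initialized with $p_0$ preceded by zeros. For each position and each forbidden $n$-gram, use the neuron

$$\sigma\big(\text{number of matching words}-(n-1)\big).$$

The sum of these neurons counts the violations. The matrix is nilpotent, the weights are bounded, and the width is $O(T)$. ∎

*Proof of Theorem 4.2.* The implication (1) ⇒ (2) is immediate. Proposition 4.8 gives (2) ⇒ (3), and Proposition 4.6 gives (3) ⇒ (1). ∎

### A.6 On spectra in the unit disc

**Lemma A.1.** *There are texts $s,s'$ and sequences $z,z'$, all of one length $\ell$ and with context $p_0$, such that $z$ is invalid and $\theta(z)-\theta(s)=\theta(s')-\theta(z')$.*

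*Proof.* Surround an invalid sequence by two long texts, obtaining an invalid $w$ of length $\ell$. Since walks of every large length exist, each word of $w$ occurs at its position in some text of length $\ell$.

Start from a text of length $\ell$ and change its words, one at a time, into those of $w$. At some step a text $s$ becomes a sequence $z$ that is not a text. Choose a text $s'$ of length $\ell$ that has the new word at that position. Obtain $z'$ from $s'$ by inserting the old word in its place. Both $s$ and $s'$ end in $p_0$, so $z$ and $z'$ do too. In particular, $z$ is invalid. ∎

*Proof of Theorem 4.3.* For (1), note that $A^H=0$, so the state depends only on the last $H$ words. For large $T$, append the same text of length $T-\ell$ to $s$ and to $z$. The outputs must differ, so $H>T-\ell$.

For (2), we may assume that $H\le T$. By Schur's theorem, $A$ is unitarily similar to $\Lambda+U$. Here $\Lambda$ is diagonal with $\|\Lambda\|\le1$, and $U$ is strictly upper triangular with $\|U\|\le\|A\|_F\le HQ$. Any product of these matrices with $H$ factors equal to $U$ vanishes. Thus, for $t\le T$,

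$$\|A^t\|\le\sum_{j<H}\binom tj(HQ)^j\le(2THQ)^H.$$

All states up to time $T$ therefore have norm at most $(2THQ)^{H+1}$.

Use $k=\lfloor T/\ell\rfloor$ blocks. Let $v_i$ be the change in the final state when block $i$ changes from $s$ to $z$. Changing that block from $s'$ to $z'$ has effect $-v_i$. Each subset sum of the $v_i$ is a difference of two states. These sums are therefore covered by $(2THQ)^{O(H^2)}$ cubes of side $1/(2HQ)$.

If $2^k$ exceeds the number of cubes, two subset sums share a cube. After removing common indices, we obtain disjoint sets $I,J$, with $I\ne\emptyset$, such that

$$\Big\|\sum_{i\in I}v_i-\sum_{i\in J}v_i\Big\|_\infty\le\frac1{2HQ}.$$

Compare the valid input that has $s$ on $I$ and $s'$ elsewhere with the input that has $z$ on $I$, $z'$ on $J$ and $s'$ elsewhere. The second is invalid, because its first block that is not a text is invalid. Since $\|c\|_1\le HQ$, their outputs differ by at most $1/2$, a contradiction.

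Hence $k=O(H^2\log(2TQ))$. The final assertion follows by fixing the model and letting $T\to\infty$. ∎

### A.7 On bigram languages

*Proof of Theorem 4.4(1).* The distinct successor sets partition $\mathcal W$. Give them distinct labels in $\{0,\dots,d-1\}$, with $N(p_0)$ labelled $0$. Let $\phi(w)$ be the label of $N(w)$, and let $\psi(w)$ be the label of the set containing $w$. With $w_0=p_0$, put

$$v_t=\phi(w_{t-1})-\psi(w_t).$$

Then $|v_t|<d$, and $v_t=0$ exactly when $w_{t-1}w_t$ is a rule.

Use the three coordinates $\phi(w_t)$, $g_t=d\,g_{t-1}+v_t$ and $-g_t$. The integer $g_t$ is zero until the first violation and non-zero from then on. Thus $\sigma(g_t)+\sigma(-g_t)$ recognizes $\mathcal L$.

For the stable model, put $K=\lceil\sqrt{T\log d/\log T}\rceil$. With all values zero at times $t\le0$, define

$$r_t=v_t+r_{t-K}/d,\qquad e^{(j)}_t=T^jr_{t-j}\quad(0\le j<2K).$$

The first recurrence needs a cyclic register of length $K$. The second is a chain with weights $T$. Output $\sum_j|e^{(j)}_t|$, using a negated copy of the system for the absolute values. The width is $O(K)$, and all non-zero eigenvalues have modulus $d^{-1/K}<1$. Valid inputs give output $0$.

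Suppose that the first violation occurs at time $t_0$. Then $d^ir_{t_0+iK}$ is an integer congruent to $v_{t_0}$ modulo $d$, so $|r_{t_0+iK}|\ge d^{-i}$. Let $t_0\le t\le T$. If $t-t_0<2K$, then $|e_t^{(t-t_0)}|\ge1$. Otherwise, choose $K\le j<2K$ with $t-j\equiv t_0\pmod K$. Then

$$|e_t^{(j)}|\ge T^Kd^{-T/K}\ge1.\qquad∎$$

The lower bound uses a version of the rectangle estimate in [8]. We include its proof.

**Lemma A.2.** *For $1/2<\eta<1$ there is a constant $C$ with the following property. Given real functions $f$ and $f'$ on finite sets $X$ and $Y$, the set $X\times Y$ can be partitioned into rectangles $R$, on each of which the truth value of $f(x)+f'(y)>0$ is constant, with $\sum_R|R|^\eta\le C|X\times Y|^\eta$.*

*Proof.* Put $\gamma=(2/3)^{2\eta-1}<1$ and $C=2/(1-\gamma)$. We induct on $|X|$. If $|X|=1$, two rectangles suffice.

Otherwise split $X$ into $X_1$ and $X_2$, each of size at most $2|X|/3$, with $f\le\mu$ on $X_1$ and $f\ge\mu$ on $X_2$ for some $\mu$. Let $Y_1=\{y:\mu+f'(y)>0\}$ and $Y_2=Y\setminus Y_1$. The truth value is constant on $X_2\times Y_1$ and on $X_1\times Y_2$. Apply induction to the other two rectangles.

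With $a_i=|X_i|/|X|$ and $b_i=|Y_i|/|Y|$, Hölder's inequality gives

$$\sum_i(a_ib_i)^\eta\le\Big(\sum_ia_i^{\eta/(1-\eta)}\Big)^{1-\eta}\le\gamma.$$

The total is therefore at most $(2+C\gamma)|X\times Y|^\eta=C|X\times Y|^\eta$. ∎

*Proof of Theorem 4.4(2).* Two successor sets overlap without being equal. Hence there are words $a_0,a_1,b_0,b_1$ such that $a_ib_j$ is a rule unless $i=j=1$. For a fixed large $\ell$, choose valid sequences $u_i$ of length $\ell$ ending in $a_i$. Choose sequences $v_j$ of length $\ell$ that begin with $b_j$ and then follow the rules to $p_0$. Then $u_iv_j$ is a text unless $i=j=1$, in which case it is invalid.

Let $k=\lfloor T/(2\ell)\rfloor$. For $x,y\in\{0,1\}^k$, the sequence $u_{x_1}v_{y_1}\cdots u_{x_k}v_{y_k}$ is valid exactly when $x$ and $y$ have disjoint supports. Each coordinate of its state has the form $f(x)+f'(y)$.

Process the $H$ readout neurons in topological order, followed by the output. On a rectangle where all earlier activation patterns are fixed, the next preactivation again has this additive form. Applying Lemma A.2 a total of $H+1$ times gives a partition into rectangles on which validity is constant, with

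$$\sum_R|R|^\eta\le C^{H+1}4^{\eta k}.$$

There are $3^k$ disjoint pairs. A rectangle of disjoint pairs has at most $2^k$ elements, because each coordinate vanishes throughout one of its two sides. Therefore

$$3^k\le2^{(1-\eta)k}\sum_R|R|^\eta\le C^{H+1}2^{(1+\eta)k}.$$

Take $\eta=0.55$, so that $2^{1+\eta}<3$. This gives $H=\Omega(T)$. The upper bound is in Theorem 4.1. ∎

## Appendix B

### B.1 The template language

With three padding symbols appended, the two templates in Appendix B of [1] have lengths $17$ and $23$, which are coprime. The start context consists of three padding symbols. Regard each fixed word, including the padding symbol, as a slot with one choice. The word sets of any two slots are then equal or disjoint. The words in the first slot of either template occur in no other slot; as in [1], "He" and "he" are different words.

Every trigram other than the start context determines its position in a template. The valid sequences are therefore exactly the prefixes of concatenations of padded sentences.

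Let $X_{j,i}$ be the word set in slot $i$ of template $j$. For each distinct word set $X$, define

$$E_X(t)=\mathbf 1[w_t\in X]-\sum_{(j,i):\,X_{j,i}=X}\mathbf 1[w_{t-i+1}\in X_{j,1}],$$

where indicators at non-positive times are zero. These quantities vanish on valid inputs.

Conversely, suppose that they vanish at every time. Place a copy of template $j$ at each occurrence of a word from its first slot. Summing the equations over $X$ shows that every position is covered by exactly one copy. The individual equations then show that each word belongs to the slot covering it. Thus the input is valid.

Since $|E_X(t)|\le40$, weighting the $E_X(t)$ by distinct powers of $41$ gives one bounded integer

$$v_t=\sum_{i=0}^{22}\phi_i(w_{t-i})$$

that vanishes exactly when all of them do. A chain of $22$ coordinates computes the delayed terms. Add $g_t=\lambda g_{t-1}+v_t$ and $-g_t$, where $\lambda$ is an integer exceeding every possible $|v_t|$. As in Appendix A.7, the output $|g_t|$ recognizes the language. The width is $24$, and $\lambda$ is the only non-zero eigenvalue.

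### B.2 The signed-digit language

*Proof of Proposition 5.1.* Consider walks on $\{-1,0,1\}$, with an edge labelled $w$ from $q$ to $2q+w$ whenever $w\in\mathcal W$ and both endpoints are in the set. Two consecutive labels determine the states visited. Indeed, two steps multiply the difference between two states by $4$, and that difference is at most $2$.

Hence $\mathcal L_2$ is the trigram language whose rules are the labels of walks of length three, with start context $00$. The graph is strongly connected and has a loop at $0$, and all five words occur. The standing assumptions therefore hold for $\mathcal L_2$ and for its reversal.

Once $|q_t|\ge2$, this inequality persists. Thus $\sigma(q_t-1)+\sigma(-q_t-1)$ recognizes $\mathcal L_2$ with two neurons.

Now let $(D,\gamma)$ be any checksum for $\mathcal L_2$. The text $(0)$ gives $\gamma_0=0$. The texts $(1,-2,0,0)$ and $(1,-1,-2,0,0)$ give

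$$D\gamma_1+\gamma_{-2}=0,\qquad D^2\gamma_1+D\gamma_{-1}+\gamma_{-2}=0.$$

Since $D$ is invertible, $\gamma_{-1}=(I-D)\gamma_1$. The negatives of these texts likewise give $D\gamma_{-1}+\gamma_2=0$ and $\gamma_1=(I-D)\gamma_{-1}$. Hence $D(D-2I)\gamma_1=0$, and so

$$D\gamma_1=2\gamma_1,\qquad\gamma_w=w\gamma_1\quad(w\in\mathcal W).$$

A robust checksum is not identically zero, since an invalid sequence can be followed by an arbitrarily long text. It therefore has the eigenvalue $2$. By Proposition 4.8, so does every recognizer.

For $\mathcal L_2^{\rm rev}$, use the texts $(0)$, $(-2,1,0,0)$, $(-2,-1,1,0,0)$ and their negatives. They give the same equations with $D^{-1}$ in place of $D$. Thus $D\gamma_1=\gamma_1/2$ and $\gamma_w=w\gamma_1$. A checksum whose eigenvalues all have modulus at least $1$ is therefore identically zero. By Proposition 4.8, no model recognizes this language at all lengths.

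Finally, consider $g_t=(g_{t-1}-w_t)/2$. A sequence belongs to $\mathcal L_2^{\rm rev}$ exactly when every $g_t$ is an integer, in which case $|g_t|\le1$ automatically. This recurrence vanishes on texts. Once it is a non-integer it remains a non-integer, so it is a faithful checksum. By Theorem 4.1, $H_{\mathcal L_2^{\rm rev}}(T)$ is bounded. ∎
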